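# A Compact Persistency Model for Totally Unimodular Programs: Polylogarithmic Guarantees under Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The persistency model of Natarajan, Song, and Teo finds the largest expected optimal value of an integer program over all joint distributions of the objective coefficients with given marginals. It requires the convex hull of a binary reformulation, and it is NP-hard to solve even for network flows. We replace that hull by an explicit concave program with $O(n^2)$ variables, whatever the ranges of the $n$ decision variables. The program is exact for 0-1 polytopes. For every totally unimodular constraint matrix and light-tailed marginals, we round its solution to a joint distribution whose value is at least the exact bound for the same marginals shrunk toward their means by a polylogarithmic factor. The factor is $O(\log^{5/2}n)$ for uniform marginals. For log-concave marginals it is $O(\log^{5/2}n\,\log(1/\varepsilon))$, with an additive error that vanishes with $\varepsilon$. When the means are zero, we obtain approximation ratios of $O(\log^{5/2}n)$ and $O(\log^{7/2}n)$, respectively, whereas the earlier compact relaxation can be off by a factor of order $n$. For unrestricted means, no approximation ratio is possible unless P = NP.

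*Key words:* marginal distributions; integer programming; total unimodularity; approximation algorithms

## 1. Introduction

Take an integer program with a random objective,

$$Z(\tilde c)=\max\{\tilde c'x: x\in\mathscr X\},\qquad \mathscr X=\{x\in\mathbb Z^n: Ax=b,\ \alpha\le x\le\beta\}.$$

Inequalities can be included through slack variables, and minimization through a change of sign. Each coefficient $\tilde c_i$ has a known distribution function $F_i$ with finite mean $\mu_i$. Let $\Theta$ be the set of all joint distributions with these marginals. The marginal distribution model asks for

$$Z^*=\max_{\theta\in\Theta}E_\theta Z(\tilde c).$$

Natarajan et al. (2009, Theorem 1) expressed $Z^*$ as a concave maximization over $CH(\mathscr Y)$, the convex hull of the binary encodings $y_{ik}=\mathbb I(x_i=k)$ of the feasible points. The maximizer gives the persistence values, that is, the marginal distributions of the optimal solution.

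For 0-1 problems, $CH(\mathscr Y)$ is a copy of $CH(\mathscr X)$. For wider ranges it can be far more complicated. Natarajan et al. gave a relaxation over $CH(\mathscr X)$, observed that it is weak, and asked for classes of problems in which $CH(\mathscr Y)$ can be handled efficiently.

A natural class to try is that of totally unimodular (TU) matrices, which covers transportation, minimum cost flow, and scheduling with time lags. The exact problem is NP-hard for this class. We show that a compact program approximates it throughout the class when the marginals have light tails.

To measure the quality of the approximation, we shrink the uncertainty toward the mean and define

$$Z^*(\lambda)=\max_{\theta\in\Theta}E_\theta Z\big(\mu+\lambda(\tilde c-\mu)\big),\qquad 0\le\lambda\le1 .$$

Thus $Z^*(0)$ is the deterministic optimum and $Z^*(1)=Z^*$. We seek $\theta\in\Theta$ with $E_\theta Z(\tilde c)\ge Z^*(\lambda)$ for $\lambda$ as large as possible. If $\mu=0$, then $Z^*(\lambda)=\lambda Z^*$, and this is an ordinary approximation guarantee.

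## 2. Problem Formulation

We assume throughout that $n\ge2$, that the data $A,b,\alpha,\beta$ are integral, and that

$$P=\{x\in\mathbb R^n:Ax=b,\ \alpha\le x\le\beta\}$$

is nonempty and equals $CH(\mathscr X)$. The equality is automatic when $A$ is TU. After tightening bounds by linear programming and eliminating fixed variables, we assume that each bound is attained on $\mathscr X$ and that $K_i=\beta_i-\alpha_i\ge1$. Put $K=\max_iK_i$. Absolute values of vectors and matrices are taken entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm.

Define

$$G_i(p)=\int_{1-p}^1\big(F_i^{-1}(t)-\mu_i\big)\,dt .$$

This function is concave and nonnegative on $[0,1]$, and it vanishes at both ends. For any random variable $W\in[0,1]$ with mean $p$, the rearrangement inequality gives

$$-G_i(1-p)\le E[(\tilde c_i-\mu_i)W]\le G_i(p).\tag{1}$$

In this notation, the theorem of Natarajan et al. reads

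$$Z^*(\lambda)=\max_{\tilde x}\Psi_\lambda(\tilde x),\qquad \Psi_\lambda(\tilde x)=\mu'E\tilde x+\lambda\sum_i\sum_{k=\alpha_i+1}^{\beta_i}G_i\big(\Pr(\tilde x_i\ge k)\big).\tag{2}$$

Here $\tilde x$ ranges over random points of $\mathscr X$, so its marginals range over $CH(\mathscr Y)$.

The formula remains valid when the marginals have atoms. The upper bound follows from (1). For equality, given $\tilde x_i=k$, set $\tilde c_i=F_i^{-1}(\tilde u_i)$ with $\tilde u_i$ uniform between $\Pr(\tilde x_i<k)$ and $\Pr(\tilde x_i\le k)$. We call the resulting $\theta\in\Theta$ the distribution *associated* with $\tilde x$. It satisfies $E_\theta Z(\tilde c)\ge\Psi_1(\tilde x)$.

The 0-1 case goes back to Meilijson and Nadas (1979) and Weiss (1986), and Bertsimas et al. (2006) studied persistence under moment information. The closest later work is that of Chen et al. (2022). They proved NP-hardness for general polytopes and gave two sufficient conditions for tractability, one based on a dual formulation and one on sublattices. Altschuler and Boix-Adserà (2021, 2023) showed that problems with given discrete marginals are polynomially equivalent to their dual separation problems.

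On the approximation side, Agrawal et al. (2012) showed that independence loses only a constant factor when the value function is monotone and submodular. General flow problems do not have this property, and independence can then lose a factor $\sqrt n$ (see §4). We know of no earlier polynomial-time method with a polylogarithmic guarantee for capacitated flows whose coefficients can take either sign.

This paper makes three contributions. First, we strengthen the relaxation over $CH(\mathscr X)$ by tracking the mean absolute deviation of each variable and imposing linear constraints that link these deviations.

Second, we show that for TU matrices any deviations satisfying these constraints can be realized simultaneously, up to a polylogarithmic factor and without changing the mean. This gives the guarantee for light-tailed marginals.

Third, we show that some shrinkage is unavoidable unless P = NP, and that our relaxation has a gap of at least order $\log n$.

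## 3. Main Results

### 3.1. A Compact Relaxation

Let $\tilde x$ be a random point of $\mathscr X$, coupled with $\tilde c$ in any way. Put

$$m=E\tilde x,\qquad s_i=E(\tilde x_i-m_i)^+=E(m_i-\tilde x_i)^+ .$$

Then $m\in P$. Convexity gives $(\tilde x_i-m_i)^+\le(\beta_i-m_i)(\tilde x_i-\alpha_i)/K_i$, and hence $s_i\le(\beta_i-m_i)(m_i-\alpha_i)/K_i$.

The deviations of different variables are linked. The vector

$$z^i=\tfrac12E\big[\operatorname{sgn}(\tilde x_i-m_i)\,(\tilde x-m)\big]$$

satisfies $Az^i=0$, $z^i_i=s_i$, and $|z^i|\le s$. Thus $s$ belongs to the polyhedral cone

$$\mathscr C=\{s\ge0:\text{ for each } i\text{ there is } z^i\text{ with } Az^i=0,\ z^i_i=s_i,\ |z^i|\le s\}.$$

Finally, apply (1) to $(\tilde x_i-m_i)^+/(\beta_i-m_i)$ and to $(m_i-\tilde x_i)^+/(m_i-\alpha_i)$. This bounds $E[(\tilde c_i-\mu_i)\tilde x_i]$ by

$$\varphi_i(m_i,s_i)=(\beta_i-m_i)\,G_i\!\Big(\frac{s_i}{\beta_i-m_i}\Big)+(m_i-\alpha_i)\,G_i\!\Big(1-\frac{s_i}{m_i-\alpha_i}\Big),$$

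where a term with a zero multiplier is read as zero. This one-variable bound corresponds to the three-point distribution of Ben-Tal and Hochman (1972).

We arrive at the program

$$\begin{aligned}U(\lambda)=\max\quad&\Phi_\lambda(m,s)=\mu'm+\lambda\sum_i\varphi_i(m_i,s_i)\\ \text{s.t.}\quad&m\in P,\quad s\in\mathscr C,\\&s_i\le(\beta_i-m_i)(m_i-\alpha_i)/K_i\quad\forall i.\end{aligned}\tag{3}$$

The feasible set is convex, and each $\varphi_i$ is a sum of perspectives of concave functions. So (3) is a concave maximization in $O(n^2)$ variables. Standard methods solve it to any accuracy when the $G_i$ can be evaluated.

For comparison, the relaxation of Natarajan et al. (2009, Proposition 1) is

$$Z_0^*=\max_{m\in P}\ \mu'm+\sum_iK_iG_i\big((m_i-\alpha_i)/K_i\big).$$

**Proposition 1.** *We have $Z^*(\lambda)\le U(\lambda)$ and $Z^*\le U(1)\le Z_0^*$. If $K=1$, then $U(1)=Z^*$.*

*Proof.* The first inequality was derived above. Concavity of $G_i$ gives $\varphi_i(m_i,s_i)\le K_iG_i((m_i-\alpha_i)/K_i)$, so $U(1)\le Z_0^*$. If $K=1$, then $Z_0^*=Z^*$ by (2). □

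### 3.2. Rounding

Membership in $\mathscr C$ says that each variable separately can be moved by $s_i$ without moving any variable $j$ by more than $s_j$. We need one random direction that moves all the variables at once.

The loss depends on the following quantity. Let $\Lambda(A)$ be the supremum of $\|\,|\Pi|\,\|$ over the orthogonal projections $\Pi$ onto spaces $D\ker A_0$, where $A_0$ is a column submatrix of $A$ and $D$ is a positive diagonal matrix. Bounding $\|\,|I-\Pi|\,\|$ by the Frobenius norm gives $\Lambda(A)\le1+\sqrt{\operatorname{rank}A}$.

**Lemma 1.** *There is $\gamma=O(\Lambda(A)\log n)$ such that, for each $s\in\mathscr C$, some positive semidefinite matrix $\Sigma$ satisfies $A\Sigma=0$ and $s_i^2/\gamma^2\le\Sigma_{ii}\le s_i^2$ for all $i$.*

*Proof.* See the appendix. □

**Lemma 2.** *If $A$ is TU, then $\Lambda(A)\le1+24\log_2n$.*

*Proof.* See the appendix. □

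When the variables are differences of node potentials, the conclusion of Lemma 1 is Bourgain's (1985) embedding theorem, which gives $\gamma=O(\log n)$ in that case.

For graphs, a bound on $\Lambda$ is known as localization of electrical flows. Schild et al. (2018) proved the bound $O(\log^2n)$, and Gurel-Gurevich et al. (2026) improved it to $O(\log n)$. We carry the latter bound through Seymour's (1980) decomposition of regular matroids, losing only a constant factor.

**Proposition 2.** *There is $\kappa\ge1$, with $\kappa=O(\Lambda(A)\log^{3/2}n)$, such that every feasible point $(m,s)$ of (3) admits a random $\tilde x\in\mathscr X$ with*

$$E\tilde x=m,\qquad E|\tilde x_i-a|\ge s_i/\kappa\quad\text{for all } i\text{ and all } a\in\mathbb R.$$

*For rational $(m,s)$, the support and probabilities of $\tilde x$ can be listed in expected polynomial time. If $A$ is TU, then $\kappa=O(\log^{5/2}n)$.*

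*Proof.* See the appendix. □

### 3.3. The Guarantee

It remains to convert deviations into objective value. For $0<p\le1$, let

$$\overline h_i(p)=\frac{\max\{G_i(p),G_i(1-p)\}}p,\qquad \underline h_i(p)=\frac{\min\{G_i(p),G_i(1-p)\}}p .$$

These are the larger and the smaller of the distances from $\mu_i$ to the means of the two tails of mass $p$. Both are nonincreasing in $p$.

Choose $\varepsilon\in[0,1/2]$ and $\tau\ge1$ such that

$$\overline h_i\big(\max\{p/K_i,\varepsilon\}\big)\le\tau\,\underline h_i(p)\qquad\text{for all } i\text{ and } 0<p\le1/2 .\tag{4}$$

For $\varepsilon>0$, such a $\tau$ always exists. Put

$$\eta=2\sum_iK_i\sup_{0<p\le\varepsilon}p\,\overline h_i(p),$$

with $\eta=0$ when $\varepsilon=0$.

**Theorem 1.** *Assume (4). Let $\kappa$ be as in Proposition 2, so that $\kappa=O(\log^{5/2}n)$ for every TU matrix, and let $\lambda=1/(2\kappa\tau)$. For each feasible point $(m,s)$ of (3), the random solution $\tilde x$ of Proposition 2 and its associated distribution $\theta\in\Theta$ satisfy*

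$$E_\theta Z(\tilde c)\ge\Psi_1(\tilde x)\ge\Phi_\lambda(m,s)-\lambda\eta .$$

*In particular, rounding an optimal solution of (3) gives*

$$Z^*(\lambda)-\lambda\eta\ \le\ U(\lambda)-\lambda\eta\ \le\ E_\theta Z(\tilde c)\ \le\ Z^*\ \le\ U(1).$$

*Proof.* We compare the two objectives one variable at a time, using the integrality of $\tilde x$. The details are in the appendix. □

**Corollary 1.** *Let $A$ be TU, and let $\sigma_i$ denote the standard deviation of $\tilde c_i$. Theorem 1 holds with the following parameters. Constant coefficients are allowed in every row.*

| Marginals | $1/\lambda$ | $\eta$ |
|---|---|---|
| Uniform, or symmetric two-point | $O(\log^{5/2}n)$ | $0$ |
| Normal | $O(\log^{5/2}n\,\sqrt{\log 2K})$ | $0$ |
| Symmetric about the mean, any tails | $O(K\log^{5/2}n)$ | $0$ |
| Log-concave, any $0<\varepsilon\le1/2$ | $O(\log^{5/2}n\,\log(1/\varepsilon))$ | $O(\varepsilon\log(1/\varepsilon)\sum_iK_i\sigma_i)$ |

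*Suppose also that $\mu'x\ge0$ on $\mathscr X$, as happens when $\mu=0$. Then both $U(1)$ and the value of the rounded distribution approximate $Z^*$. The ratio is at most $1/\lambda$ in the first three rows. For log-concave marginals and a suitable $\varepsilon$, it is $O(\log^{7/2}n)$, with no additive error and no dependence on $K$.*

*Proof.* See the appendix. □

The marginals of $\tilde x$ form an explicit point of $CH(\mathscr Y)$. The theorem controls the objective value of that point. It does not bound its distance from the exact persistence values.

### 3.4. Limits of Approximation

**Proposition 3.** *The following hold for TU instances in which each coefficient is either constant or uniform on $\{-1,1\}$.*

(a) *Deciding whether $Z^*>0$ is NP-hard, even if $K=2$ and $0\in\mathscr X$.*

(b) *For fixed $\lambda\in(16/17,1]$, computing a number in $[Z^*(\lambda),Z^*]$ is NP-hard, even for network flows with $\mu=0$.*

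(c) *There are instances with $\mu=0$ and $U(1)=\Omega(\log n)\,Z^*$.*

*Proof.* See the appendix. □

Part (a) rules out any approximation ratio for unrestricted means, unless P = NP. This is why Theorem 1 is stated in terms of shrinkage. By part (c) and Corollary 1, the worst gap of (3) for TU matrices and centered symmetric two-point marginals lies between orders $\log n$ and $\log^{5/2}n$.

## 4. Applications: Network Flows and Scheduling

For a network flow problem, the max-flow min-cut theorem describes $\mathscr C$ directly. In every cut, the value $s_i$ of any arc is at most the sum of the values of the other arcs. This is the cut condition that Seymour (1981) studied for sums of circuits. The first example shows its effect.

**Example 1.** One unit of flow leaves a source and enters a sink. There are $q\ge2$ intermediate nodes and a hub. Node $j$ receives $u_j\in\{0,1\}$ from the source, sends $v_j\in\{0,1\}$ to the sink, and sends $x_j=u_j-v_j\in\{-1,0,1\}$ to the hub. The coefficients of the $x_j$ are uniform on $\{-1,1\}$, and all others are zero.

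Here $Z(c)=\max_jc_j-\min_jc_j$, so $Z^*=2$. Taking $u_j=v_j=1/q$ gives $Z_0^*=q=n/3$.

In (3), the cut around node $j$ gives $s_{x_j}\le s_{u_j}+s_{v_j}\le m_{u_j}+m_{v_j}$. Since $\varphi_{x_j}\le2s_{x_j}$, we obtain $U(1)\le4$. The comonotone distribution has value zero on this instance.

**Example 2.** On a directed cycle with $n$ arcs, flows in $[-1,1]$, and coefficients uniform on $\{-1,1\}$, we have $Z(c)=|\sum_ic_i|$. Hence $Z^*=n$, while independent coefficients give at most $\sqrt n$.

Thus the earlier relaxation and both standard couplings can miss $Z^*$ by polynomial factors on instances covered by the first row of Corollary 1.

In scheduling with minimum and maximum time lags, each variable is the difference of two event times, and its coefficient is a random reward per unit of time. The constraint matrix is again TU. Now $s\in\mathscr C$ says that the value of each arc is at most the total value of any undirected path between its ends. Corollary 1 applies, and the number of variables in (3) does not grow with the time horizon.

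## 5. Conclusion

For TU constraints and light-tailed marginals, the convex hull of the binary reformulation can be replaced by a compact program in means and mean absolute deviations. The cost is a polylogarithmic shrinkage of the uncertainty, together with a controllable additive error for general log-concave marginals.

Two questions remain open. One is the exact order of the gap of (3). The other is whether a polylogarithmic guarantee is possible when the tails are heavy and the ranges are large.

## Appendix

**Proof of Lemma 1.** Write $\Lambda=\Lambda(A)$. Let $d$ be the least odd positive integer with $2^d\ge\sqrt n$, and put $\gamma=2d(\Lambda+1)$.

We may assume $s\ne0$. Delete the columns with $s_i=0$, on which all the vectors $z^i$ vanish. Divide each remaining coordinate of the kernel by $s_i$, and call the resulting space $W$. For each remaining $i$, the space $W$ contains a vector with $i$th entry $1$ and all entries in $[-1,1]$.

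The diagonals of the positive semidefinite matrices with range in $W$ form a closed convex cone. Suppose that this cone misses the box in which every coordinate lies in $[\gamma^{-2},1]$. Separate the two sets strictly. Let $I$ be the set on which the separating vector is positive, and let $J$ be its complement. Writing the absolute values of the separating vector as $r_i^2$, with $r\ge0$, we get

$$\sum_{i\in I}r_i^2z_i^2\le\sum_{j\in J}r_j^2z_j^2\quad\forall z\in W,\qquad\|r_I\|>\gamma\|r_J\|.\tag{5}$$

Both $I$ and $J$ are nonempty. After a slight increase in $r_J$, we may assume $r>0$.

By (5), the space $\operatorname{diag}(r)W$ has the form $\{(Mv,v):v\in S\}$ for a subspace $S\subseteq\mathbb R^J$ and a linear map $M$. Extend $M$ by zero on $S^\perp$. Then $\|M\|\le1$.

For each $i\in I$, this space contains a vector with $i$th entry $r_i$ that is bounded by $r$ in absolute value. Hence $r_I\le|M|r_J$. With $p=r_I/\|r_I\|$ and $q=r_J/\|r_J\|$, it follows that

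$$p'|M|q>\gamma.\tag{6}$$

For $t>0$, the space $\{(tMv,v):v\in S\}$ is another positive diagonal scaling of $W$. The $(I,J)$ block of its orthogonal projection is

$$B(t)=tM(\mathrm{Id}+t^2M'M)^{-1}.$$

Define $f(t)=\sum_{i,j}p_iq_j\operatorname{sgn}(M_{ij})B_{ij}(t)$. Since $B$ is odd, the definition of $\Lambda$ gives $|f(t)|\le\Lambda$ for all real $t$.

For $|t|<1$ we have $B(t)=\sum_{k\ge0}(-1)^kt^{2k+1}M(M'M)^k$. Each matrix $M(M'M)^k$ has Frobenius norm at most $\sqrt n$. By the Cauchy–Schwarz inequality, every Taylor coefficient of $f$ is then at most $\sqrt n$ in absolute value.

On $[-1/2,1/2]$, the Taylor polynomial of degree $d$ therefore differs from $f$ by at most $\sqrt n\,2^{-d}\le1$, so it is bounded there by $\Lambda+1$. Bernstein's inequality says that a polynomial of degree at most $d$ that is bounded by $C$ on $[-1/2,1/2]$ has derivative at most $2dC$ at zero. Thus

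$$p'|M|q=f'(0)\le2d(\Lambda+1)=\gamma,$$

which contradicts (6). So the cone meets the box, and undoing the scaling gives $\Sigma$. □

**Proof of Lemma 2.** A subspace is *regular* if every nonzero vector of minimal support is a multiple of a $\{0,\pm1\}$ vector. A vector $y$ *conforms* to $z$ if $y_ez_e>0$ whenever $y_e\ne0$. We use three standard facts (Tutte 1965, Oxley 2011).

- **(R1)** Kernels of TU matrices are regular. The minimal supports of a regular space are the circuits of a regular matroid. Each regular matroid arises in this way from a space that is unique up to sign changes of coordinates.
- **(R2)** The supports of the $\{0,\pm1\}$ vectors of a regular space are exactly the cycles of its matroid, that is, the disjoint unions of circuits.
- **(R3)** Each vector of a regular space is a nonnegative combination of conforming $\{0,\pm1\}$ vectors of the space. Each integer vector is a sum of such vectors.

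Column submatrices of TU matrices are TU. It therefore suffices to bound $|\Pi|$, where $\Pi$ projects onto $W=\operatorname{diag}(\sqrt\rho)V$, the space $V$ is regular, and $\rho>0$. Sign changes of coordinates do not affect $|\Pi|$.

For $w\ge0$ put

$$\operatorname{Ent}(w)=\sum_ew_e^2\ln(\|w\|^2/w_e^2).$$

This is nondecreasing in each $w_e$, and it is at most $\|w\|^2\ln n$ if $w$ has at most $n$ entries.

*Step 1: Basic spaces.* Call a matroid *basic* if it is graphic, cographic, or of rank at most five. This class is closed under minors. We show that if the matroid of $V$ is basic, then

$$w'|\Pi|w\le2\operatorname{Ent}(w)+4\|w\|^2\qquad\forall w\ge0.\tag{7}$$

In rank at most five, $I-\Pi$ has Frobenius norm at most $\sqrt5$, which suffices.

In the other two cases, up to signs, either $\Pi$ or $I-\Pi$ is the matrix $Q_{ef}=\sqrt{g_eg_f}\,b_e'L^+b_f$ of a connected graph. Here the $b_e$ are incidence vectors, the $g_e$ are positive conductances, and $L=\sum_eg_eb_eb_e'$. We follow the heat kernel argument of Gurel-Gurevich et al. (2026), which we include because we need its entropy form.

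By homogeneity and continuity, assume $\|w\|=1$ and $w>0$. Draw an edge with probabilities $w_e^2$, and let $\nu$ be the distribution of a uniformly chosen end of that edge. The entropy of $\nu$ satisfies $H(\nu)\le\operatorname{Ent}(w)+\ln2$.

For each vertex $v$, let $p^v_t=\exp(-t\operatorname{diag}(\nu)^{-1}L)\mathbf 1_v/\nu_v$. For $t>0$ this is a positive probability density with respect to $\nu$. Expansion in a $\nu$-orthonormal eigenbasis gives

$$b_e'L^+b_f=2\int_0^\infty\sum_v\nu_v\,(b_e'p_t^v)(b_f'p_t^v)\,dt .$$

For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. Writing $p=p_t^v$ and using the Cauchy–Schwarz inequality,

$$\Big(\sum_ew_e\sqrt{g_e}\,|b_e'p|\Big)^2\le\Big(\sum_x\nu_xp_x\Big)\sum_eg_e(b_e'p)(b_e'\ln p)=-\frac d{dt}\sum_x\nu_xp_x\ln p_x .$$

The right side integrates to $\ln(1/\nu_v)$. Hence $w'|Q|w\le2H(\nu)$, and (7) follows because $1+2\ln2<4$.

*Step 2: Decomposition over the reals.* The sum of two binary matroids has as its ground set the symmetric difference of their ground sets. Its cycles are those subsets that are the symmetric difference of one cycle from each.

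We use Seymour's theorem as refined by Dinitz and Kortsarz (2014), in the form stated by Fomin et al. (2016, Theorem 2). Every regular matroid is obtained by summing, in any order, along the edges of a tree of matroids with the following properties.

- Each node is graphic, cographic, or obtained from the rank-five matroid $R_{10}$ by deleting elements and adding parallel ones. In particular, each node is basic.
- Nonadjacent nodes have disjoint ground sets.
- Adjacent nodes share a set of zero, one, or three elements, which we call their *interface*. A three-element interface is a circuit in both nodes.

Choose a regular space $V_v$ for each node $v$. The interfaces at a node are disjoint. We may therefore choose signs so that, for every three-element interface $T$, the indicator $\mathbf 1_T$ lies in both adjacent spaces.

We *glue* two spaces $V',V''$ along their interface $T$ by forming

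$$\{(z',z''):(z',t)\in V'\text{ and }(z'',t)\in V''\text{ for some }t\in\mathbb R^T\}.$$

Indicators of other three-element interfaces remain in the glued space. We claim that gluing regular spaces gives a regular space whose matroid is the sum.

First we record a *splitting property* for $|T|=3$. Let $(z,t)\in V'$. Subtracting a multiple of $\mathbf 1_T$ and relabeling, we may assume $t=ae_1-be_3$ with $a,b\ge0$. Then $(z,t)$ is a nonnegative combination of conforming $\{0,\pm1\}$ vectors of $V'$ whose $T$-parts lie in $\{0,e_1,-e_3\}$.

To see this, apply (R3). The only other possible pieces have the form $(y,e_1-e_3)$. Adding $\mathbf 1_T$ to such a piece gives $(y,(2,1,0))$. In an integer decomposition of this vector by (R3), some summand has the form $(y^1,e_1)$. We can then replace the piece by $(y^1,e_1)+(y-y^1,-e_3)$. Both terms are conforming $\{0,\pm1\}$ vectors of $V'$, which proves the property.

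Now take $(z',z'')$ in the glued space. Decompose both sides, using the splitting property if $|T|=3$ and (R3) otherwise. Each nonzero $T$-part has the same total weight on the two sides, so these pieces can be paired after subdividing weights. Pieces with zero $T$-part are paired with the zero vector.

This expresses $(z',z'')$ through conforming $\{0,\pm1\}$ vectors of the glued space. By (R2), their supports are cycles of the sum. Hence the glued space is regular, and each of its minimal supports is a cycle of the sum.

Conversely, let $C'\triangle C''$ be a cycle of the sum, so that $C'\cap T=C''\cap T$. Replacing both cycles by their symmetric differences with $T$ if necessary, we may assume that this intersection has at most one element. By (R2), the two cycles support $\{0,\pm1\}$ vectors, and these agree on $T$ after possibly negating one of them. So $C'\triangle C''$ is a support in the glued space. This proves the claim.

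By induction, gluing along any subtree gives a regular space. By (R1), we may take $V$ to be the space glued along the whole tree.

*Step 3: Replacing branches by resistances.* Fix a node $v$. Each component $j$ of the tree without $v$ contains a set $E_j$ of coordinates of $V$ and meets $v$ in an interface $T_j$. Let $V_j\subseteq\mathbb R^{E_j}\times\mathbb R^{T_j}$ be its glued space. We call these components *branches*.

We also treat each coordinate $e$ of $V$ that lies in $v$ itself as a branch, with $E_j=T_j=\{e\}$ and $V_j=\{(t,t):t\in\mathbb R\}$. The sets $E_j$ then partition the coordinates of $V$, and the sets $T_j$ partition those of $V_v$.

Define the energy

$$q_j(t)=\min\Big\{\sum_{e\in E_j}\rho_ez_e^2:(z,t)\in V_j\Big\}.$$

This is a quadratic form on a subspace $D_j$, and it is $+\infty$ elsewhere. We use the convention $\infty\cdot0=0$. If $T_j=\{a\}$, then $q_j(t)=\hat\rho_at^2$ for some $\hat\rho_a\in[0,\infty]$. If $|T_j|=3$, we claim that

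$$q_j(t)=\min_{\xi\in\mathbb R}\sum_{a\in T_j}\hat\rho_a(t_a+\xi)^2\quad\text{for some }\hat\rho\in[0,\infty]^{T_j}.\tag{8}$$

Note that $q_j$ is invariant under adding multiples of $\mathbf 1$. There are three cases.

- If $\dim D_j=1$, take $\hat\rho=(\infty,\infty,\infty)$.
- If $\dim D_j=2$, the splitting property shows that $D_j$ contains a coordinate vector, say $e_1$. Take $\hat\rho=(q_j(e_1),\infty,\infty)$.
- If $\dim D_j=3$, write $q_j(t)=\sum_{a<b}g_{ab}(t_a-t_b)^2$. Splitting the minimizer for $e_1-e_3$ into conforming parts gives $q_j(e_1-e_3)\ge q_j(e_1)+q_j(e_3)$. This says that $g_{13}\ge0$, and likewise $g_{12},g_{23}\ge0$.

In the last case, put $\Delta=g_{12}g_{13}+g_{12}g_{23}+g_{13}g_{23}$. If $\Delta>0$, the star–triangle formula $\hat\rho=(\Delta/g_{23},\Delta/g_{13},\Delta/g_{12})$ gives (8), where $\Delta/0=\infty$. If $\Delta=0$, at most one coefficient is nonzero, say $g_{12}$, and we take $\hat\rho=(\infty,g_{12},0)$.

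Now let

$$\hat W=\{\operatorname{diag}(\sqrt{\hat\rho})\,t:\ t\in V_v,\ t_a=0\text{ whenever }\hat\rho_a=\infty\},$$

and let $\hat\Pi$ be its orthogonal projection. Apart from coordinates that vanish identically, $\hat W$ is a positive scaling of the space of a minor of node $v$. Elements with $\hat\rho_a=\infty$ are deleted, and those with $\hat\rho_a=0$ are contracted. Hence $\hat\Pi$ satisfies (7).

*Step 4: Off-diagonal blocks.* For $t\in D_j$, let $\zeta_j(t)$ be the minimizer defining $q_j(t)$, scaled by $\sqrt\rho$. It is linear in $t$ and orthogonal to $N_j=\{\operatorname{diag}(\sqrt\rho)z:(z,0)\in V_j\}$. Thus $W$ is the orthogonal sum of the spaces $N_j$ and

$$W^\circ=\{(\zeta_j(t_{T_j}))_j:\ t\in V_v,\ t_{T_j}\in D_j\ \forall j\}.$$

The space $\hat W$ has the same structure. Put $\hat\zeta_j(t)=\operatorname{diag}(\sqrt{\hat\rho})(t+\xi\mathbf 1)$, where $\xi$ is optimal in (8) if $|T_j|=3$ and $\xi=0$ otherwise. Define $\hat W^\circ$ from the maps $\hat\zeta_j$ in the same way. Then $\hat W$ is the orthogonal sum of $\hat W^\circ$ and the spans of the vectors $\operatorname{diag}(\sqrt{\hat\rho})\mathbf 1_{T_j}$, taken over the three-element interfaces on which $\hat\rho$ is finite.

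We have $\|\hat\zeta_j(t)\|^2=q_j(t)=\|\zeta_j(t)\|^2$. So $\hat\zeta_j(t)\mapsto\zeta_j(t)$ is a well-defined isometry. Extend it by zero on the orthogonal complement, obtaining $R_j:\mathbb R^{T_j}\to\mathbb R^{E_j}$ with $\|R_j\|\le1$.

The direct sum of the $R_j$ maps an orthonormal basis of $\hat W^\circ$ to one of $W^\circ$. The remaining summands of $W$ and $\hat W$ contribute only to diagonal blocks. Therefore

$$\Pi_{E_jE_l}=R_j\hat\Pi_{T_jT_l}R_l'\qquad(j\ne l).$$

Let $w\ge0$, let $w^j$ be its restriction to $E_j$, and put $u_a=\|w^j\|$ for $a\in T_j$. Each column of $R_j$ has norm at most one, so $|R_j|'w^j\le u_{T_j}$. By (7), the bound $|T_j|\le3$, and the monotonicity of $\operatorname{Ent}$,

$$\sum_{j\ne l}(w^j)'|\Pi_{E_jE_l}|w^l\le u'|\hat\Pi|u\le6\sum_j\|w^j\|^2\ln\frac{\|w\|^2}{\|w^j\|^2}+19\|w\|^2.\tag{9}$$

Here we used $6\ln3+12<19$.

*Step 5: Induction.* We prove that if $w\ge0$ has at most $k$ nonzero entries, then

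$$w'|\Pi|w\le6\operatorname{Ent}(w)+(1+19\log_2k)\|w\|^2.\tag{10}$$

For $k=1$, this holds because $\Pi_{ee}\le1$. For $k\ge2$, choose $v$ to be a weighted centroid of the tree, so that each $w^j$ has at most $k/2$ nonzero entries. (Aprile and Fiorini 2022 split the decomposition tree in the same way for a different purpose.) Apply the induction hypothesis to the diagonal blocks and add (9). The chain rule

$$\operatorname{Ent}(w)=\sum_j\operatorname{Ent}(w^j)+\sum_j\|w^j\|^2\ln\frac{\|w\|^2}{\|w^j\|^2}$$

then gives (10).

Since $|\Pi|$ is symmetric and nonnegative, (10) yields $\|\,|\Pi|\,\|\le1+6\ln n+19\log_2n\le1+24\log_2n$. □

**Proof of Proposition 2.** Take $\Sigma$ from Lemma 1 and write $\Sigma=\sum_lv^l(v^l)'$ with $Av^l=0$. Following Nemirovski et al. (1999), let $\zeta=\sum_l\pm v^l$ with independent fair signs.

We have $E\zeta_i^2=\Sigma_{ii}$ and $E\zeta_i^4\le3\Sigma_{ii}^2$. The Paley–Zygmund and Hoeffding inequalities give

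$$\Pr\big(|\zeta_i|\ge\tfrac12\sqrt{\Sigma_{ii}}\big)\ge\tfrac3{16},\qquad\Pr(|\zeta_i|>\omega s_i)\le2e^{-\omega^2/2}.$$

Draw $N=\lceil128\ln4n\rceil$ independent copies $\zeta^1,\dots,\zeta^N$, and put $\omega=\lceil\sqrt{2\ln8nN}\,\rceil$. By Hoeffding's inequality and a union bound, each of the following events has probability at least $3/4$:

- For every $i$, at least $N/8$ of the copies satisfy $|\zeta_i^j|\ge\frac12\sqrt{\Sigma_{ii}}$.
- Every copy satisfies $|\zeta^j|\le\omega s$.

Repeat the draw until both hold. Since $s_i\le\min\{m_i-\alpha_i,\beta_i-m_i\}$, all $2N$ points $m\pm\zeta^j/\omega$ lie in $P$. Write each of them as a convex combination of at most $n+1$ vertices of $P$.

To generate $\tilde x$, pick one of the $2N$ points uniformly, and then pick a vertex from its combination. Then $E\tilde x=m$. For any $a$, Jensen's inequality and the symmetry of each pair give

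$$E|\tilde x_i-a|\ge\frac1{N\omega}\sum_j|\zeta_i^j|\ge\frac{s_i}{16\gamma\omega}.$$

So $\kappa=O(\gamma\omega)=O(\Lambda(A)\log^{3/2}n)$ suffices, and Lemma 2 gives the TU case.

For the running time, work in the scaled space $W$ from the proof of Lemma 1. Its orthogonal projection $\Pi$ is rational. Over matrices $0\preceq S\preceq nI$, maximize the smallest diagonal entry of $\Pi S\Pi$, subject to all its diagonal entries being at most one.

This semidefinite program is bounded and strictly feasible, and its value is at least $\gamma^{-2}\ge n^{-O(1)}$. A solution of inverse-polynomial accuracy, followed by an approximate rational factorization $S\approx RR'$, therefore loses only a constant factor. The columns of $\Pi R$ lie exactly in $W$, and after rescaling they serve as the vectors $v^l$. The decompositions into vertices take polynomial time by linear programming. □

**Proof of Theorem 1.** Let $\delta_i=\sum_kG_i(\Pr(\tilde x_i\ge k))$, so that $\Psi_1(\tilde x)=\mu'm+\sum_i\delta_i$. It suffices to show that, for each $i$,

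$$\varphi_i(m_i,s_i)\le2\kappa\tau\,\delta_i+2K_i\sup_{0<p\le\varepsilon}p\,\overline h_i(p).\tag{11}$$

This is clear if $s_i=0$, so assume $s_i>0$.

Put $p_k=\min\{\Pr(\tilde x_i\ge k),\Pr(\tilde x_i<k)\}$. For an integer median $a$ of $\tilde x_i$, Proposition 2 gives

$$\sum_kp_k=E|\tilde x_i-a|\ge s_i/\kappa .$$

The function $p\,\underline h_i(p)$, taken to be zero at $p=0$, is concave and symmetric about $1/2$. It is therefore nondecreasing on $[0,1/2]$. Also, $\delta_i\ge\sum_kp_k\,\underline h_i(p_k)$.

Let $\bar p=\min\{s_i,1/2\}$. We claim that

$$\delta_i\ge(s_i/\kappa)\,\underline h_i(\bar p).\tag{12}$$

If every $p_k\le\bar p$, this follows because $\underline h_i$ is nonincreasing. Otherwise some $p_k$ exceeds $\bar p$, which forces $\bar p=s_i$. That term alone is then at least $s_i\underline h_i(\bar p)$, and (12) holds because $\kappa\ge1$.

Next, both $s_i/(\beta_i-m_i)$ and $s_i/(m_i-\alpha_i)$ are at least $s_i/K_i$. Hence

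$$\varphi_i(m_i,s_i)\le2s_i\,\overline h_i(s_i/K_i).$$

If $s_i/K_i<\varepsilon$, this is at most the second term of (11). Otherwise $s_i/K_i\ge\max\{\bar p/K_i,\varepsilon\}$. Then (4) and (12) give

$$\varphi_i(m_i,s_i)\le2\tau s_i\,\underline h_i(\bar p)\le2\kappa\tau\,\delta_i .$$

This proves (11). Multiplying by $\lambda$ and summing over $i$ gives $\Phi_\lambda(m,s)\le\Psi_1(\tilde x)+\lambda\eta$. The other inequalities follow from §2 and Proposition 1. □

**Proof of Corollary 1.** For a symmetric marginal, $\overline h_i=\underline h_i=h_i$, and we take $\varepsilon=0$. On $(0,1/2]$ we have the following.

- For a symmetric two-point distribution, $h_i$ is constant, so $\tau=1$.
- For a uniform distribution, $h_i(p)$ is proportional to $1-p$, so $\tau=2$.
- For a normal distribution, $h_i(p)$ is within constant factors of $\sigma_i\sqrt{\ln(1/p)}$, so $\tau=O(\sqrt{\log2K})$.
- For any symmetric distribution, $p\,h_i(p)$ is nondecreasing, so $\tau=K$.

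A nondegenerate log-concave variable has density at most $1/\sigma_i$ and satisfies $\Pr(|\tilde c_i-\mu_i|>t\sigma_i)\le e^{1-t}$ (Lovász and Vempala 2007). The tail bound gives $\overline h_i(p)\le\sigma_i(2+\ln(1/p))$. For $p\le1/2$, the density bound gives

$$\underline h_i(p)\ge2G_i(1/2)=E|\tilde c_i-F_i^{-1}(1/2)|\ge\sigma_i/4 .$$

Thus we may take $\tau=4(2+\ln(1/\varepsilon))$, and then $\eta\le2\varepsilon(2+\ln(1/\varepsilon))\sum_iK_i\sigma_i$.

Now suppose that $\mu'x\ge0$ on $\mathscr X$. Then $U(\lambda)\ge\lambda U(1)$, so the rounded distribution has value at least $\lambda(U(1)-\eta)$. This settles the first three rows.

For the last row, apply (2) to the equal mixture of two feasible points with $x_i=\alpha_i$ and $x_i=\beta_i$. This gives $Z^*\ge K_iG_i(1/2)\ge K_i\sigma_i/8$ for each $i$. Taking $\varepsilon$ to be a small constant multiple of $n^{-2}$ makes $\eta\le U(1)/2$ and $\tau=O(\log n)$. □

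**Proof of Proposition 3.** For (a) and (b), let $H$ be a graph without isolated vertices, with maximum cut size $C$, and orient its edges arbitrarily.

(a) Use binary variables $t$ and $\pi_v$ with $\pi_v\le t$, and a variable $x_{uv}=\pi_u-\pi_v$ for each edge. With slack variables added, the matrix is a transposed incidence matrix beside an identity matrix, so it is TU. Give $t$ the coefficient $-k$, give each $x_{uv}$ a random sign, and give all other variables the coefficient zero.

Since $\sum|x_{uv}|\le tC$, we always have $Z(c)\le(C-k)^+$. Choose a sign vector that agrees with a maximum cut on the edges of that cut, and use it or its negative with equal probability. This attains the bound. So $Z^*>0$ if and only if $C>k$.

(b) Give each edge of $H$ a flow in $[-1,1]$ and the coefficient zero. Join each vertex $v$ to a hub by an arc with bounds $\pm\deg v$ and a random sign $\tilde c_v$. Then $Z(c)=\sum_{uv}|c_u-c_v|$.

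Mixing the sign vector of a maximum cut with its negative gives $Z^*=2C$ and $Z^*(\lambda)=2\lambda C$. Approximating $C$ within any constant factor better than $16/17$ is NP-hard (Håstad 2001).

(c) We adapt the expander example of Linial et al. (1995). Let $d$ be the metric of a 3-regular expander on $q$ vertices. For each pair of vertices, use a variable $x_{uv}$ with $|x_{uv}|\le d(u,v)$ and a random sign as coefficient. Require that $x_{uv}=\pi_u-\pi_v$ for some potential $\pi$. Fixing $\pi_1=0$ turns this requirement into a TU system in $n=\binom q2$ variables.

The potentials $d(\cdot,v)/2$ show that $(m,s)=(0,d/2)$ is feasible in (3). Therefore

$$U(1)\ge\sum_{u<v}d(u,v)=\Omega(q^2\log q).$$

On the other hand, applying edge expansion to the level sets of a feasible $\pi$ gives

$$\sum_{u<v}|\pi_u-\pi_v|\le O(q)\sum_{uv\text{ an edge}}|\pi_u-\pi_v|=O(q^2).$$

Hence $Z^*=O(q^2)$. □

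## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Oper. Res.* **60**(1) 150–162.

Altschuler, J. M., E. Boix-Adserà. 2021. Hardness results for multimarginal optimal transport problems. *Discrete Optim.* **42**. arXiv:2012.05398.

Altschuler, J. M., E. Boix-Adserà. 2023. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Programming* **199**. arXiv:2008.03006.

Aprile, M., S. Fiorini. 2022. Regular matroids have polynomial extension complexity. *Math. Oper. Res.* **47**(1). arXiv:1909.08539.

Ben-Tal, A., E. Hochman. 1972. More bounds on the expectation of a convex function of a random variable. *J. Appl. Probab.* **9** 803–812.

Bertsimas, D., K. Natarajan, C.-P. Teo. 2006. Persistence in discrete optimization under data uncertainty. *Math. Programming* **108** 251–274.

Bourgain, J. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* **52** 46–52.

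Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* **70**(3). doi:10.1287/opre.2021.2243.

Dinitz, M., G. Kortsarz. 2014. Matroid secretary for regular and decomposable matroids. *SIAM J. Comput.* **43**(5). arXiv:1207.5146.

Fomin, F. V., P. A. Golovach, D. Lokshtanov, S. Saurabh. 2016. Spanning circuits in regular matroids. arXiv:1607.05516.

Gurel-Gurevich, O., A. Nachmias, S. Sachdeva. 2026. A tight bound on localization of electrical flows. Preprint.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* **48**(4) 798–859.

Linial, N., E. London, Y. Rabinovich. 1995. The geometry of graphs and some of its algorithmic applications. *Combinatorica* **15**(2) 215–245.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**(3) 307–358.

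Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16** 671–677.

Natarajan, K., M. Song, C.-P. Teo. 2009. Persistency model and its applications in choice modeling. *Management Sci.* **55**(3) 453–469.

Nemirovski, A., C. Roos, T. Terlaky. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming* **86** 463–473.

Oxley, J. 2011. *Matroid Theory*, 2nd ed. Oxford University Press, Oxford.

Schild, A., S. Rao, N. Srivastava. 2018. Localization of electrical flows. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*. arXiv:1708.01632.

Seymour, P. D. 1980. Decomposition of regular matroids. *J. Combin. Theory Ser. B* **28**(3) 305–359.

Seymour, P. D. 1981. Matroids and multicommodity flows. *Eur. J. Combin.* **2**(3) 257–290.

Tutte, W. T. 1965. Lectures on matroids. *J. Res. Nat. Bur. Standards* **69B** 1–47.

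Weiss, G. 1986. Stochastic bounds on distributions of optimal value functions with applications to PERT, network flows and reliability. *Oper. Res.* **34**(4) 595–605.
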